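# Minimax Model Learning Needs Its Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax Model Learning (MML) fits a simulator to offline data by playing it against a class $\mathcal W$ of distribution shifts. In practice, the inner maximum is replaced by a loss that can be averaged over minibatches. We determine what this replacement costs. The best loss that reads $m\ge2$ transitions at a time weakens MML's evaluation guarantee by a factor of $|\mathcal W|^{1/(2\lfloor m/2\rfloor)}$, up to a factor $O(m)$, even with infinite data. Kernel losses therefore lose $\Omega(\sqrt{|\mathcal W|})$, and per-sample losses have no finite factor. A constant factor needs batch size $\Theta(\log|\mathcal W|)$. The lower bounds use two candidate models and constant coverage, and they extend to policy optimization. We further show that no fixed batch size gives a constant factor for policy optimization even when the data distribution is known.

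## 1 Introduction

We consider what kind of objective is needed to fit a simulator from logged transitions $z=(s,a,s')$. Most model-learning methods run stochastic gradient descent on a minibatch loss, and so aim at

$$\widehat P=\arg\min_{P\in\mathcal P}\;E\big[\ell(P;z_1,\dots,z_m)\big].\tag{1}$$

Maximum likelihood (MLE) has this form with $m=1$.

Voloshin, Jiang and Yue (2021), henceforth VJY, proposed an objective of a different form. Their MML objective takes a maximum over distribution shifts and value functions *outside* the expectation. Its value bounds the error of off-policy evaluation (OPE) and off-policy optimization (OPO), even for a misspecified model class. The price is a minimax problem, and VJY's neural network experiments avoid it by using a kernel loss of the form (1).

Several particular losses are known to fail under misspecification (Section 6). These failures leave open that a better one exists. We therefore ask: *"Can any minibatch loss, however it is designed, match the guarantee of MML?"*

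We show that: (1) the best factor for batch size $m$ can be determined up to $O(m)$, and it is polynomial in $|\mathcal W|$ for every fixed $m\ge2$; (2) small batches remain exponentially less sample-efficient than MML when some model has zero MML loss; and (3) knowing the data distribution does not remove the need for growing batches.

## 2 Preliminaries

We use finite discounted MDPs with a known reward, discount $\gamma$ and initial distribution. For a policy $\pi$ and a transition function $P$, let $J(\pi,P)$ be the return, $V^P_\pi$ the value function, and $d^P_\pi=\sum_t\gamma^t\Pr[(s_t,a_t)=\cdot\,]$ the occupancy. Transitions are i.i.d., with $(s,a)\sim D$ and $s'\sim P^*(\cdot|s,a)$. Write $w^P_\pi=d^P_\pi/D$.

Fix finite classes $\Pi,\mathcal P,\mathcal W,\mathcal V$ of policies, models, weights and value functions. The MML loss is $\mathcal L(w,V,P)=E[f_{w,V,P}(z)]$, where

$$f_{w,V,P}(z)=w(s,a)\big(E_{\tilde s\sim P(\cdot|s,a)}[V(\tilde s)]-V(s')\big).$$

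Put $\mathcal L(P)=\max_{w,V}|\mathcal L(w,V,P)|$ and $\epsilon=\min_{P\in\mathcal P}\mathcal L(P)$.

**Assumption 1 (Realizability).** For every $\pi\in\Pi$, the distribution $D$ covers $d^{P^*}_\pi$, some $w\in\mathcal W$ equals $w^{P^*}_\pi$ on the support of $D$, and $V^P_\pi\in\mathcal V$ for all $P\in\mathcal P$.

Under this assumption, VJY (Theorems 3.1 and 4.1, and their proofs) show that

$$J(\pi,P)-J(\pi,P^*)=\gamma\,\mathcal L(w^{P^*}_\pi,V^P_\pi,P).\tag{2}$$

Hence the OPE error of $P$ is at most $\gamma\mathcal L(P)$. The regret in $P^*$ of the best policy for $P$ is at most $2\gamma\mathcal L(P)$. MML minimizes $\mathcal L(P)$, and so attains the bounds $\gamma\epsilon$ and $2\gamma\epsilon$.

A *task* consists of everything above except $(D,P^*)$. An *instance* is a pair $(D,P^*)$ satisfying Assumption 1.

**Definition 2.1 (Order-$m$ loss).** An order-$m$ loss is any real function $\ell(P;z_1,\dots,z_m)$. It may depend arbitrarily on the task. Its risk is $R(P)=E[\ell(P;z_1,\dots,z_m)]$ for i.i.d. transitions. It selects the minimizer $\widehat P$ of $R$, with ties broken by a fixed order.

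Order 1 includes MLE, fixed reweightings of MLE, and sample-based value-aware losses (Farahmand et al., 2017). Order 2 includes kernel losses. Order $m$ includes contrastive losses, and MML with the maximum re-solved on each minibatch.

**Note.** Proofs not given in the main text are in the Appendix.

## 3 Minibatch Losses for Off-Policy Evaluation (OPE)

### 3.1 Derivation

**OPE Decision Problem.** Let $\alpha_m(M)$ be the infimum of all $\alpha$ with the following property. For every task with $|\mathcal W|\le M$ and every target $\pi\in\Pi$, some order-$m$ loss guarantees

$$|J(\pi,\widehat P)-J(\pi,P^*)|\le\alpha\,\gamma\epsilon\qquad\text{on every instance.}$$

MML itself achieves $\alpha=1$.

**A Candidate Loss.** For $t\geq1$, consider

$$\ell(P;z_1,\dots,z_{2t})=\sum_{w\in\mathcal W}\prod_{j=1}^{2t}f_{w,V^P_\pi,P}(z_j).\tag{3}$$

Its risk is $\sum_w\mathcal L(w,V^P_\pi,P)^{2t}$, whose minimum is at most $|\mathcal W|\epsilon^{2t}$. By (2), one summand equals $(\text{OPE error}/\gamma)^{2t}$. So this loss has factor $|\mathcal W|^{1/(2t)}$. We will show that no loss does essentially better.

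**A Hard Task.** Call $\mathcal C\subseteq\{\pm1\}^q$ an *$m$-independent code* if it is closed under coordinatewise products, and any $m$ or fewer coordinates of a uniform element are independent uniform signs. Fix such a code and a vector $g_0\in\{\pm1\}^q$, and put

$$\eta=\max_{c\in\mathcal C}\Big|\frac1q\sum_xc(x)g_0(x)\Big|.$$

The actions are $\pm1$. The true MDP has hidden signs $\beta\in\{\pm1\}^{m+1}$ and $g_+,g_-\in\{\pm1\}^q$, and runs as follows.

1. *Routing.* From the start state (layer 0), action $a$ leads to state $a\beta_1$ of layer 1. For $1\le h\le m$, state $u$ of layer $h$ leads to state $u\beta_{h+1}$ of layer $h+1$.
2. *Labeling.* From state $u$ of layer $m+1$, action $\tau$ leads to state $(u,\tau,x,b)$ of layer $m+2$. Here $x$ is uniform in $[q]$ and $b=\tau g_u(x)$.
3. *Payoff.* State $(u,\tau,x,b)$ leads to the absorbing state $y=u\tau$, which pays $y$ at every step. There are no other rewards.

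Set $\gamma=1-1/(m+4)$ and $K=\gamma^{m+3}/(1-\gamma)$, so that $K\ge\frac1{e(1-\gamma)}$. The behavior policy $\pi_b$ is uniform, and $D=(1-\gamma)d^{P^*}_{\pi_b}$. The classes are as follows.

- $\Pi=\{\pi_+,\pi_-\}$, where $\pi_\theta$ plays $\theta$ in layer $m+1$ and $+1$ elsewhere.
- $\mathcal P=\{P_+,P_-\}$. Model $P_\kappa$ performs steps 1 and 2 with all hidden signs equal to $+1$. In step 3 it moves to $y=\kappa\tau$.
- $\mathcal V$ consists of the four functions $V^{P_\kappa}_{\pi_\theta}$.
- $\mathcal W$ consists of functions $w_{\beta,c,\theta}$, for all $\beta$, all $c\in\mathcal C$ and $\theta=\pm1$. Outside layer $m+2$, this function is the true ratio of $\pi_\theta$, which depends only on $(\beta,\theta)$. On layer $m+2$ it equals
$$\frac8{1-\gamma}\,\mathbf 1\Big[u=\textstyle\prod_h\beta_h,\ \ b=\theta c(x),\ \ a=+1\Big].$$

For $\omega=\pm1$, define a prior $\mathbb Q_\omega$ by three independent draws. The vector $\beta$ is uniform subject to $\prod_h\beta_h=\omega$. The vector $g_\omega$ is uniform in $\mathcal C$. The vector $g_{-\omega}$ is uniform in the coset $g_0\mathcal C$.

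Model $P_\omega$ predicts the payoff correctly on the half $u=\omega$ that the target policies visit. It is wrong on the other half, but there its errors nearly cancel under every weight.

**Lemma 3.1.** *We have $|\mathcal W|\le2^{m+2}|\mathcal C|$ and $\|w\|_\infty\le8/(1-\gamma)$ for all $w\in\mathcal W$. Moreover:*

1. *On the support of $\mathbb Q_\omega$, Assumption 1 holds and $\gamma\mathcal L(P_\omega)\le2K\eta$.*
2. *On the same support, $P_{-\omega}$ has OPE error $2K$ for both policies.*
3. *A batch of $m$ transitions has the same law under $\mathbb Q_+$ and $\mathbb Q_-$.*

Suppose an order-$m$ loss selected $P_\omega$ throughout the support of $\mathbb Q_\omega$, for both $\omega$, with ties going to $P_+$, say. Then $R(P_+)-R(P_-)$ would have mean at most 0 under $\mathbb Q_+$ and positive mean under $\mathbb Q_-$. This contradicts part 3. So every order-$m$ loss incurs error $2K$ on an instance with $\gamma\epsilon\le2K\eta$. Choosing the code well gives our main result.

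**Theorem 3.2 (Minibatch Losses & OPE).**

1. *$\alpha_1(M)=\infty$ for all $M\ge16$.*
2. *For $m\ge2$ and $t=\lfloor m/2\rfloor$,*
$$\frac{M^{1/(2t)}}{23\,t}\;\le\;\alpha_m(M)\;\le\;M^{1/(2t)}.$$
3. *For $\alpha\ge2$, we have $\alpha_m(M)>\alpha$ whenever $M\ge(8\alpha)^{3m}$.*

**Corollary 3.3.** *For $2\le\alpha\le M$, the smallest batch size that achieves factor $\alpha$ is $\Theta(\log M/\log\alpha)$.*

*Proof.* Part 3 forces $m>\ln M/(3\ln8\alpha)$. By part 2, $m=2\lceil\ln M/(2\ln\alpha)\rceil$ suffices. ∎

### 3.2 Interpretation

The hard task has two models, a known behavior policy, and normalized density ratios at most 8. The selected model's error $2K$ is at least a $1/e$ fraction of the full range of returns.

More data cannot help, since Definition 2.1 already uses exact expectations. MML can estimate each loss from a number of samples logarithmic in $|\mathcal W|$. Corollary 3.3 says that a minibatch method needs logarithmically many samples *in each batch*. The theorem also shows that moving from batch size $2t$ to $2t+1$ does not improve the exponent.

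### 3.3 Comparison to Kernel MML

VJY (Section 5.4) obtain an order-2 closed form when the products $wV$ range over the unit ball of a reproducing kernel Hilbert space. That formula is exact for the ball. Theorem 3.2 measures the cost of substituting a ball for the given classes. Every kernel, even one designed for the task, can lose a factor $\sqrt{|\mathcal W|}/23$. Choosing the bandwidth from the batch, as in their Cartpole experiment, gives a loss whose order is the batch size, so the theorem covers it too.

### 3.4 The Case of Zero Loss

When $\epsilon=0$, the loss (3) has no error in the population. The gap then reappears in the sample size.

**Proposition 3.4.** *Let $M\ge12^{4m}$. There is a task with two models and $|\mathcal W|\le M$, and a family of instances with $\epsilon=0$, such that the following hold.*

1. *MML returns the zero-loss model with probability $1-\delta$ from $O(m^2\log(M/\delta))$ samples.*
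2. *Take any order-$m$ loss and $n\le M^{1/(4m)}/12$ samples. Minimize any average of the loss over batches whose indices are chosen independently of the data. On some instance, the result has OPE error at least $\frac2{e(1-\gamma)}$ with probability at least $9^{-m}/16$.*

## 4 Off-Policy Optimization (OPO)

**OPO Decision Problem.** The learner now returns the best policy in $\Pi$ for $\widehat P$. We compare its regret with the MML bound $2\gamma\epsilon$.

**Theorem 4.1 (Minibatch Losses & OPO).** *On the task of Section 3.1, every order-$m$ loss has regret $2K$ on an instance with $2\gamma\epsilon\le4K\eta$. Thus the lower bounds obtained from that task hold for OPO with the factor halved. Conversely, on every task, some order-$2t$ loss has regret at most $(|\mathcal W||\mathcal V|)^{1/(2t)}\cdot2\gamma\epsilon$.*

*Proof.* Planning in $P_{-\omega}$ returns $\pi_{-\omega}$, whose true return is $-K$. The policy $\pi_\omega$ earns $K$. For the converse, extend the sum in (3) to all pairs $(w,V)$. Then $\mathcal L(\widehat P)^{2t}\le|\mathcal W||\mathcal V|\epsilon^{2t}$. ∎

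The hard task has $|\mathcal V|=4$, so the exponents match again.

## 5 Scenarios & Considerations: A Known Data Distribution

VJY (Section 3.2) single out the case where $D$ is known, because part of the realizability assumption can then be checked in advance. The task of Section 3.1 hides information in $D$. We now let the loss depend on $D$. The sizes of $\mathcal W$ and $\mathcal V$ then drop out, but the batch must still grow with the model class.

**Theorem 5.1 (Known $D$).** *Let $N=|\mathcal P|$, and let the loss depend on $D$.*

1. *Some order-$2t$ loss guarantees $\mathcal L(\widehat P)\le(2+N^{1/t})\epsilon$.*
2. *For all integers $m\ge1$ and $k\ge4000^2m^{9/2}$, there is a task with a fixed $D$ and $N\le k^k$ on which every order-$m$ loss has, on some instance, positive regret at least*
$$\frac{\sqrt k}{4000\,m^{9/4}}\cdot2\gamma\epsilon.$$

So a constant factor for OPO needs $m=\Omega\big((\log N/\log\log N)^{2/9}\big)$, while $m=2\lceil\log_2N\rceil$ suffices.

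In the hard task, the models are codewords on a discrete torus. The truth is a codeword with a few coordinates corrupted. MML decodes it correctly. A low-degree polynomial cannot separate a few large errors from a small error in almost every coordinate.

## 6 Other Related Work

**Failures of Particular Losses.** VJY (Appendix B.4) show that one empirical value-aware loss selects the wrong model. Jiang (2024) and Voelcker et al. (2025) identify failures of MuZero-style losses. Amortila et al. (2024) show that least squares amplifies misspecification under covariate shift, while a minimax method does not. Dann et al. (2026) separate MLE from minimax simulator learning. These results concern named losses or families. Ours concern all losses of a given order.

**What Expected Losses Can Express.** Convex level sets are a classical obstruction to order-1 losses (Lambert et al., 2008), and the case $m=1$ of Theorem 3.2 is an instance of it. Casalaina-Martin et al. (2017) introduced multi-observation losses, which is the notion in Definition 2.1. Bińkowski et al. (2018) show that integral probability metrics have no unbiased estimators in general. We are not aware of earlier bounds relating the order of a loss to its approximation factor in offline RL.

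**Techniques.** Bounded indistinguishability is the standard dual obstruction to low-degree polynomials (Bogdanov et al., 2016). The BCH sample space is from Alon et al. (1986). Planting hidden structure in offline data follows Foster et al. (2022). Appendix C uses moment matching in the style of Wu and Yang (2016), and the fact that random sets support distributions of limited independence (Austrin and Håstad, 2011). Theorem 5.1(1) uses the pairwise tests of Yatracos (1985). Replacing a maximum by a power sum, as in (3), is standard.

## 7 Discussion and Future Work

We have shown that the maximum in MML cannot be replaced by an average over small batches without weakening its guarantee. For an unknown data distribution, we have determined the tradeoff.

The lower bounds do not cover methods that fit an adversary or a reweighting on the whole dataset. They concern independent transitions, as in VJY, and not whole trajectories. The hard tasks have horizons that grow with $m$, and the fixed-horizon case remains open. Finally, we do not claim that the exponents in Proposition 3.4 or Theorem 5.1 are optimal.

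## A OPE: Main Result

### A.1 Proof of Lemma 3.1

Under $\pi_b$, the first action makes $u$ uniform in layers $1,\dots,m+1$, whatever $\beta$ is. In layer $m+2$, the tuple $(u,\tau,x,a)$ is uniform. The absorbing state is uniform as well. So the true ratios outside layer $m+2$ depend only on $(\beta,\theta)$, and they are at most $4/(1-\gamma)$. The bounds on $|\mathcal W|$ and $\|w\|_\infty$ follow.

*Part 1.* In layer $m+2$, the true ratio of $\pi_\theta$ is $\frac8{1-\gamma}\mathbf 1[u=\omega,\tau=\theta,a=+1]$. On the support of $D$, when $u=\omega$, we have $\tau=\theta$ if and only if $b=\theta g_\omega(x)$. So this ratio agrees with $w_{\beta,g_\omega,\theta}\in\mathcal W$, and Assumption 1 holds.

Every $V\in\mathcal V$ is constant on each of layers $0,\dots,m+1$. On layer $m+2$ it depends only on $\tau$. At the absorbing state $y$ it equals $y/(1-\gamma)$. Hence only transitions out of layer $m+2$ contribute to $\mathcal L$. That layer has $D$-mass $(1-\gamma)\gamma^{m+2}$.

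Take any $w_{\beta',c,\theta}$ and let $\omega'=\prod_h\beta'_h$. With $(u,\tau,x,a)$ uniform,

$$\begin{aligned}\gamma\mathcal L(w_{\beta',c,\theta},V,P_\omega)&=8K\,E\big[\mathbf 1[u=\omega',\ \tau g_u(x)=\theta c(x),\ a=+1]\,(\omega-u)\tau\big]\\&=K(\omega-\omega')\,\theta\cdot\frac1q\sum_xc(x)g_{\omega'}(x).\end{aligned}$$

This vanishes if $\omega'=\omega$. Otherwise $c\,g_{\omega'}\in g_0\mathcal C$, and its absolute value is at most $2K\eta$.

*Part 2.* We have $J(\pi_\theta,P^*)=\omega\theta K$ and $J(\pi_\theta,P_\kappa)=\kappa\theta K$.

*Part 3.* The probability of any fixed transition depends on at most one hidden sign. For a transition out of layer $h\le m$, this sign is $\beta_{h+1}$. For one out of layer $m+1$ or $m+2$, it is $g_u(x)$. So the probability of a fixed batch depends on at most $m$ hidden signs. Under either prior, any $m$ hidden signs are independent and uniform. ∎

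The argument after Lemma 3.1 also allows $\ell$ to take the value $+\infty$, as the log-loss does. The model that loses ties must have finite risk on its own instances. By part 3, it then has finite risk on all of them. The same then follows for the other model.

### A.2 Proof of Theorem 3.2

The upper bound is given by (3). By Section 3.1, an $m$-independent code with $2^{m+2}|\mathcal C|\le M$ gives $\alpha_m(M)\ge1/\eta$.

*Part 1.* Take $\mathcal C=\{(1,1),(-1,-1)\}$ and $g_0=(1,-1)$. Then $\eta=0$ and $2^3|\mathcal C|=16$.

*Part 2.* A task with a single model, weight and value function shows that $\alpha_m(M)\ge1$. So we may assume $M^{1/(2t)}\ge23t$. Let $q$ be the largest power of two with $2^{2t+4}q^t\le M$. Then $q>M^{1/t}/128$. Index the coordinates by $\mathbb F_q$, let $\mathrm{Tr}$ be the trace to $\mathbb F_2$, and put

$$\mathcal C=\Big\{x\mapsto\pm(-1)^{\mathrm{Tr}(a_1x+a_2x^3+\dots+a_tx^{2t-1})}:a_j\in\mathbb F_q\Big\},\qquad g_0(x)=(-1)^{\mathrm{Tr}(x^{2t+1})}.$$

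Then $|\mathcal C|\le2q^t$, so $2^{m+2}|\mathcal C|\le M$.

We check independence. For $I\subseteq\mathbb F_q$, the product $\prod_{x\in I}c(x)$ has mean zero unless $|I|$ is even and $\sum_{x\in I}x^j=0$ for all odd $j<2t$. In that case, squaring shows that the power sums vanish for all $0\le j\le2t$. By the Vandermonde determinant, a nonempty such $I$ has more than $2t+1$ elements. So $\mathcal C$ is $(2t+1)$-independent.

Weil's bound (Lidl and Niederreiter, Theorem 5.38) states that $|\sum_x(-1)^{\mathrm{Tr}F(x)}|\le(\deg F-1)\sqrt q$ for every $F\in\mathbb F_q[x]$ of odd degree. Hence $\eta\le2t/\sqrt q\le23t\,M^{-1/(2t)}$.

*Part 3.* Let $r=\lceil8\alpha^3\rceil\le9\alpha^3$ and $q=rm$. Put $B=\sum_{j\le m}\binom qj\le(er)^m$.

Draw a uniform binary matrix with $\lceil\log_2B\rceil$ rows and $q$ columns. With positive probability, no nonempty set of at most $m$ columns sums to zero. The row space, written in signs, is then an $m$-independent code with $|\mathcal C|\le2(er)^m$. Therefore $2^{m+2}|\mathcal C|\le(16er)^m\le(8\alpha)^{3m}$.

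For a uniform $g_0$, Hoeffding's inequality gives

$$\Pr[\eta\ge1/\alpha]\le2|\mathcal C|e^{-q/(2\alpha^2)}\le(98\alpha^3e^{-4\alpha})^m<1.$$

So some $g_0$ has $\eta<1/\alpha$. ∎

## B OPE: Zero Loss

*Proof of Proposition 3.4.* Build the task of Section 3.1 with $4m$ in place of $m$. Use the code of Theorem 3.2(2) with $t=2m$, so that $\sqrt q\ge M^{1/(4m)}/12$.

Change the instances in one way: when $u=-\omega$, the label $b$ is a fresh fair coin. The true ratios on the half $u=\omega$ are unchanged, so Assumption 1 still holds. On the other half, $\tau$ is independent of $(x,b)$. The computation in A.1 therefore gives $\mathcal L(P_\omega)=0$.

By (2), $\gamma\mathcal L(P_{-\omega})\ge2K$. Also $|f_{w,V,P}|\le16/(1-\gamma)^2$ and $1/(1-\gamma)=4m+4$. Hoeffding's inequality and a union bound give part 1.

For part 2, call the layer, the action, and the values of $u,\tau,x,y$ present in the current state the *skeleton* of a sample. For a sample leaving the labeling layer, also include the $x$ that it draws. The law of the skeleton is the same on all instances. Given its skeleton, a sample is determined by at most one sign: a routing sign, or the sign $b\tau$.

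Since $n\le\sqrt q$, with probability at least $1/2$ no two samples share a pair $(u,x)$. Condition on such skeletons and on the batch indices. Under both priors, the routing signs and the signs $b\tau$ are then $4m$-wise independent and uniform.

Let $\Delta$ be the empirical loss of $P_+$ minus that of $P_-$. It is a polynomial of degree at most $m$ in these signs. So under both priors, its first four moments equal those for fully independent signs.

If $\Delta$ is constant, the selection is always wrong under one prior. Otherwise let $X=\Delta-E\Delta$. Bonami's lemma (O'Donnell, Chapter 9) gives $EX^4\le9^m(EX^2)^2$ for polynomials of degree at most $m$ in independent signs. Hölder's inequality then gives $E|X|\ge3^{-m}(EX^2)^{1/2}$. Since $EX_+=EX_-=E|X|/2$, Cauchy–Schwarz shows that $X>0$ and $X<0$ each have probability at least $9^{-m}/4$, under both priors.

If $E\Delta\ge0$, the event $X>0$ is an error under $\mathbb Q_+$. If $E\Delta<0$, the event $X<0$ is an error under $\mathbb Q_-$. Averaging over skeletons and the two priors gives error probability at least $9^{-m}/16$. ∎

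## C Known Data Distribution

### C.1 Proof of Theorem 5.1(1)

Define $\|P-P'\|=\max_{w,V}|E_D[w\,(PV-P'V)]|$, where $PV(s,a)=E_{\tilde s\sim P(\cdot|s,a)}V(\tilde s)$. Then $\mathcal L(P)=\|P-P^*\|$.

For each pair of models, choose a maximizing $(w,V)$. This uses only $D$ and the task. Take the loss (3) with the sum running over these at most $N^2$ tests. Its minimizer satisfies $|\mathcal L(w,V,\widehat P)|\le N^{1/t}\epsilon$ on each of them.

Let $P^\circ$ attain $\epsilon$. The test for $(\widehat P,P^\circ)$ gives $\|\widehat P-P^\circ\|\le(N^{1/t}+1)\epsilon$. The triangle inequality finishes the proof. ∎

### C.2 A Code and a Coupling

Fix $k\ge4000^2m^{9/2}$. Choose a prime $p$ between $5m^{5/4}\sqrt k$ and $10m^{5/4}\sqrt k$. Then $2m<p$ and $mp\le k/400$. Put $\zeta=e^{2\pi\mathrm i/p}$, and represent $\mathbb F_p$ by the integers in $(-p/2,p/2)$.

**Lemma C.1.** *There is a subspace $G\subseteq\mathbb F_p^k$ with the following properties.*

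1. *Every nonzero $v\in G$ has $\sum_i|v_i|\ge k/100$.*
2. *For every $S\subseteq[k]$ with $|S|\le m$ and every $v_S\in\mathbb F_p^S$, the set $U=\{\sigma\in\{\pm1\}^{S^c}:(v_S,\sigma)\in G\}$ supports a distribution under which any $m$ coordinates are independent uniform signs.*

*Proof.* Let $G$ be the kernel of a uniform $r\times k$ matrix over $\mathbb F_p$, where $2^{k/4}\le p^r\le p\,2^{k/4}$.

Since $\sum_{v\in\mathbb Z^k}50^{-\|v\|_1}=(51/49)^k$, at most $50^{k/100}(51/49)^k\le e^{0.08k}$ integer vectors have $\|v\|_1\le k/100$. So property 1 fails with probability at most $e^{0.08k}2^{-k/4}<1/2$.

Fix $(S,v_S)$. For $I\subseteq S^c$ with $|I|\le2m$, put $\chi_I(\sigma)=\prod_{i\in I}\sigma_i$ and $X_I=\sum_{\sigma\in U}\chi_I(\sigma)$. Then $EX_\emptyset=\Lambda:=2^{k-|S|}p^{-r}$, and $EX_I=0$ for $I\ne\emptyset$. The events $\sigma\in U$ and $\sigma'\in U$ are independent unless $\sigma'=\pm\sigma$. Hence $\operatorname{Var}X_I\le2\Lambda$.

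Let $B=(2k)^m$. By Chebyshev's inequality, $|X_I-EX_I|\le\Lambda/(4B)$ except with probability $32B^2/\Lambda$. There are at most $(2kp)^mB^2$ triples $(S,v_S,I)$, and $\Lambda\ge2^{3k/4-m}/p$. So the total failure probability is at most $(2k)^{8m}2^{-3k/4}<1/2$.

Fix a matrix for which nothing fails. Under the uniform law on $U$, every nonempty $I$ with $|I|\le2m$ has $|E\chi_I|\le1/(2B)$. Let $\Gamma$ be the Gram matrix of the at most $B$ functions $\chi_I$ with $|I|\le m$. Then $\Gamma-\mathrm{Id}$ has absolute column sums at most $1/2$.

By the Neumann series, $c=\Gamma^{-1}e_\emptyset$ satisfies $\|c-e_\emptyset\|_1\le1$. So $\sum_Ic_I\chi_I$ is nonnegative. It is a density with respect to the uniform law on $U$, and under it every $\chi_I$ with $1\le|I|\le m$ has mean zero. ∎

Say that a function on $\mathbb F_p^k$ has *degree $m$* if it is a polynomial of total degree at most $m$ in the real and imaginary parts of $\zeta^{y_1},\dots,\zeta^{y_k}$.

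**Lemma C.2.** *There is a random pair $(y,y')$ such that $y$ always has at most $m$ nonzero coordinates, $y'-y$ always lies in $G\setminus\{0\}$, and $EF(y)=EF(y')$ for every $F$ of degree $m$.*

*Proof.* Define a real function on $\mathbb F_p$ by

$$\psi(j)=\frac1p\sum_{|l|\le m}\big(\cos(2\pi l/p)-1\big)\zeta^{lj}.$$

It satisfies $\sum_j\psi(j)\zeta^{lj}=\cos(2\pi l/p)-1$ for $|l|\le m$. In particular it sums to zero. By Cauchy–Schwarz and Parseval,

$$\|\psi\|_1\le\sqrt{2m}\cdot\frac{2\pi^2m^2}{p^2}\le\frac2k.$$

So its positive and negative parts $\psi_\pm$ have a common mass $\lambda\le1/k$. The two distributions

$$\nu=\frac{\delta_0+\psi_+}{1+\lambda},\qquad\nu'=\frac{\frac12(\delta_1+\delta_{-1})+\psi_-}{1+\lambda}$$

give the same mean to $j\mapsto\zeta^{lj}$ for all $|l|\le m$.

Put $\rho=\lambda/(1+\lambda)$. Draw a set $S\subseteq[k]$ of size at most $m$ with

$$\Pr[S=A]=\sum_{j=0}^{m-|A|}(-1)^j\binom{k-|A|}{j}\rho^{|A|+j}.$$

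These numbers are nonnegative, because $k\rho\le1$ makes the terms decrease in absolute value. Möbius inversion gives $\Pr[I\subseteq S]=\rho^{|I|}$ for all $|I|\le m$, including $I=\emptyset$. So they form a distribution, under which any $m$ indices belong to $S$ independently with probability $\rho$.

For $i\in S$, draw $y_i\sim\psi_+/\lambda$ and $y'_i\sim\psi_-/\lambda$, all independently. Outside $S$, set $y_i=0$. Draw $y'_{S^c}$ from the distribution in Lemma C.1(2), with $v_S=y'_S-y_S$. Then $y'-y\in G$, and this vector is nonzero because $k>m$.

Any $m$ coordinates of $y$ are i.i.d. with law $\nu$. Any $m$ coordinates of $y'$ are i.i.d. with law $\nu'$. A function of degree $m$ is a combination of products $\prod_{i\in I}\zeta^{l_iy_i}$ with $|I|\le m$ and $|l_i|\le m$. The claim follows. ∎

### C.3 Proof of Theorem 5.1(2)

**The task.** For $y\in\mathbb F_p^k$, define an MDP $P_y$ as follows. The initial state is a uniform context $i\in[k]$, where the agent chooses $a\in\mathbb F_p$. A walk in $\mathbb C$ then starts at 0 and takes $T=k^2$ independent steps. With $\phi=2\pi y_i/p$, a step equals

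- $\pm2/T$ with probability $(1\pm\cos\phi)/4$;
- $\pm2\mathrm i/T$ with probability $(1\pm\sin\phi)/4$.

The state records $i$, $a$, the number of steps taken, and the position $\xi$. There are no further decisions. After $T$ steps, the state is absorbing and pays $-|\xi-\zeta^a|$ at every step. Fix any $\gamma\in(0,1)$, and now put $K=\gamma^{T+1}/(1-\gamma)$.

Let $\mathcal P=\{P_v:v\in G\}$, so that $N\le p^k\le k^k$. Let $\Pi$ contain all deterministic policies.

Let $D$ be the average of the normalized occupancies over the $p^2$ choices of a constant vector $y$ and a constant policy. It covers every $d^{P_y}_\pi$. Let $\mathcal W$ and $\mathcal V$ contain all $w^{P_y}_\pi$ and all $V^{P_y}_\pi$. Then every $(D,P_y)$ is an instance.

**The MML bound.** Let $P^*=P_{v+y}$, where $v\in G$ and $y$ has at most $m$ nonzero coordinates. Then $P_v$ and $P^*$ differ in at most $m$ contexts.

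For $w\in\mathcal W$, the measure $Dw$ is an occupancy. It gives mass $\gamma^{j+1}/k$ to the states of a given context after $j<T$ steps. After $j+1$ steps, every $V\in\mathcal V$ is $\gamma^{T-j-1}/(1-\gamma)$ times a 1-Lipschitz function of $\xi$. The possible next positions lie within $4/T$ of each other.

So each step in each differing context contributes at most $4K/(Tk)$ to $\gamma|\mathcal L(w,V,P_v)|$. Therefore

$$\gamma\epsilon\le4Km/k.\tag{4}$$

**The regret of any other model.** Under $P_y$, the final position has mean $\zeta^{y_i}$, and $E|\xi-\zeta^{y_i}|\le2/\sqrt T=2/k$. Also $|1-\zeta^j|\ge4|j|/p$, and $p<k$. So the unique optimal action in context $i$ is $y_i$.

Suppose $P^*=P_{v+y}$ as above and the loss selects $P_{v'}$ with $v'\ne v$. By Lemma C.1(1), the regret is at least

$$K\Big(\frac1k\sum_i|\zeta^{v_i+y_i}-\zeta^{v'_i}|-\frac4k\Big)\ge K\Big(\frac1{25p}-\frac{2m+4}k\Big)\ge\frac K{50p}.$$

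By (4), this is at least $\frac k{400mp}\cdot2\gamma\epsilon$, and $\frac{k}{400mp}\ge\frac{\sqrt k}{4000m^{9/4}}$.

**Every loss sometimes selects another model.** Let $R_v(y)$ be the risk of $P_v$ when $P^*=P_y$. The law of one transition is affine in the real and imaginary parts of the $\zeta^{y_i}$. So $R_v$ has degree $m$. There are finitely many instances, so after adding small constants that implement the tie-breaking order, we may assume that minimizers are unique.

Suppose the loss selects $P_v$ at $v+y$, for every $v\in G$ and every $y$ with at most $m$ nonzero coordinates. Define

$$F(y)=\sum_{v\in G}R_v(v+y).$$

Translation rotates each $\zeta^{y_i}$, so $F$ also has degree $m$.

Take any outcome $(y,y')$ of Lemma C.2. For $v\in G$, put $v'=v-(y'-y)$. Then $v'\in G$, $v'\ne v$ and $v+y=v'+y'$. Hence

$$R_v(v+y)<R_{v'}(v'+y').$$

The map $v\mapsto v'$ permutes $G$, so summing over $v$ gives $F(y)<F(y')$. This holds for every outcome, which contradicts $EF(y)=EF(y')$. ∎
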